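# On the Supremum of Poisson Integrals Beyond Kolmogorov's Criterion

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $X^\epsilon$ be the small-jump part of a compensated Poisson integral on $[0,1]$. Suppose that its kernel has a pointwise modulus of continuity $w$, and a mean-square modulus $\sigma$ that is bounded by a positive power but is too large to force continuity. Both moduli are concave. For noise with a given Lévy measure, we find a series that converges exactly when $X^\epsilon\to0$ uniformly for all such kernels, and we determine the order of the worst-case error. One moving-average kernel is extremal for all Lévy measures. At the endpoint $\sigma(h)=\sqrt h$ of Kolmogorov's criterion, the modulus $w(h)\asymp(\log^*(1/h))^{-\gamma}$ suffices for every noise if and only if $\gamma>1/2$. As an application we determine when Gaussian approximation of the small jumps extends to $C[0,1]$ for all these kernels.

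## 1 Introduction

Let $\Omega$ be a Polish space, $\Pi$ a Poisson random measure on $(-1,1)\times\Omega$ with sigma-finite intensity $\nu$, and $\tilde\Pi=\Pi-\nu$. Throughout, $K(t,\omega)$ is a Borel kernel with $\iint K(t,\omega)^2u^2\,d\nu<\infty$ for each $t\in T$. The process
$$X_t^\epsilon=\iint_{\{0<|u|<\epsilon\}\times\Omega}K(t,\omega)\,u\,\tilde\Pi(du\,d\omega),\qquad 0<\epsilon\le1,$$
is the error made by discarding the jumps smaller than $\epsilon$. For $T=[0,1]$, Li, Pillai & Wolpert (2010) proved that $\sup_t|X_t^\epsilon|\to0$ in probability if
$$|K(t,\omega)-K(s,\omega)|^2\le C(\omega)\,w(|t-s|)^2,\qquad \iint C(\omega)u^2\,d\nu<\infty,\tag{1}$$
with $w(h)^2=h^{1+\alpha}$ and $\alpha>0$. Their proof uses this pointwise hypothesis only through its averaged consequence
$$\mathbb E|X_t^\epsilon-X_s^\epsilon|^2\le B_\epsilon|t-s|^{1+\alpha},\qquad B_\epsilon\to0.\tag{2}$$
At $\alpha=0$ they asked whether (1) remains sufficient, and they conjectured that a bound such as (2) does not. This suggests separating the two hypotheses. *If (2) holds with $\alpha\le0$, how much pointwise regularity $w$ must be added to it?*

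Some is needed, but very little. Put $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=e^{\operatorname{tow}(j)}$, and let $\log^*x$ be the least $j$ with $\operatorname{tow}(j)\ge x$. At $\alpha=0$, conditions (1) and (2) give uniform convergence for all $\nu$ and $K$ if and only if
$$\sum_j w\big(1/\operatorname{tow}(j)\big)^2<\infty.$$
We deduce this from an exact test for each individual Lévy measure.

Each hypothesis has been studied on its own. Hahn & Klass (1977) found the mean-square moduli that force continuity. Hahn (1977) found those that force the central limit theorem in $C[0,1]$, using counterexamples with continuous paths. Pointwise moduli are the subject of Jain & Marcus (1975) and, for Poisson integrals, of Marcus & Rosiński (2005). On an interval, entropy conditions of that type ask for $w$ to decay like a negative power of $\log(1/h)$. Kwapień, Marcus & Rosiński (2006) showed that a continuous kernel can have an unbounded convolution with Lévy noise of unbounded variation. Bednorz & Martynek (2022) characterize the expected supremum of a given infinitely divisible process by an infimum over decompositions, which remains to be evaluated for a class of kernels. We know of no earlier sharp condition that combines the two moduli.

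Section 2 proves the upper bound on compact metric spaces. Section 3 shows that it is exact on $[0,1]$. Section 4 treats Hölder increments and Gaussian approximation.

## 2 Main Result

Let $(T,d)$ be a compact metric space of diameter at most $1$, fix $t_0\in T$, and let $N(T,d,h)$ be the least number of closed balls of radius $h$ that cover $T$. Suprema of processes are taken over a countable dense set. A *modulus* is a continuous, concave, nondecreasing function on $[0,1]$ that vanishes at $0$ and nowhere else. We extend it by a constant to $[1,\infty)$.

Given a Borel function $C\ge0$ on $\Omega$, set
$$R_\epsilon(u,\omega)=|u|\sqrt{C(\omega)}\,\mathbf 1_{\{|u|<\epsilon\}},\qquad R_\epsilon^*(x)=\inf\{v\ge0:\nu(R_\epsilon>v)\le x\},\qquad r_j^\epsilon=\int_{j-1}^jR_\epsilon^*(x)\,dx.$$
Thus $r_j^\epsilon$ measures the size of the $j$th largest jump. It is nonincreasing in $j$, and
$$\sum_{j\ge1}(r_j^\epsilon)^2\le\int R_\epsilon^2\,d\nu.\tag{3}$$

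**Theorem 1.** *Let $\sigma$ and $w$ be moduli, with $\sigma(h)\le h^c$ for some $c>0$. Suppose that:*

1. *There are numbers $0<B_\epsilon\le B_1<\infty$ with $\mathbb E|X_t^\epsilon-X_s^\epsilon|^2\le B_\epsilon\,\sigma(d(s,t))^2$.*
2. *$|K(t,\omega)-K(s,\omega)|^2\le C(\omega)\,w(d(s,t))^2$, where $\iint C(\omega)u^2\,d\nu<\infty$.*
3. *There are a constant $A>0$ and scales $\delta_1=1/2$, $0<\delta_{j+1}\le\delta_j/2$, with*
$$\int_{\delta_{j+1}}^1\sigma(h)\,N(T,d,h)^{1/2}\,\frac{dh}h\le A\,\delta_j^{-A}\qquad(j\ge1).$$

*Put*
$$S_\epsilon=\sum_{j\ge1}r_j^\epsilon\,w(\delta_j).$$
*If $S_1<\infty$, then each $X^\epsilon$ has a continuous version, and*
$$\mathbb E\sup_t|X_t^\epsilon-X_{t_0}^\epsilon|\le L\big(\sqrt{B_\epsilon}+S_\epsilon\big),\tag{4}$$
*where $L$ depends only on $A$ and $c$. Moreover $S_\epsilon\to0$ and $\mathbb E\sup_t|X_t^\epsilon|\to0$ as $\epsilon\to0$.*

**Remark 1.** The integral in hypothesis 3 is the entropy integral for square-integrable increments (Pisier, 1983). Here it may diverge, and the more slowly it does so, the sparser the scales can be. By (3), the condition $\sum_jw(\delta_j)^2<\infty$ implies $S_1<\infty$ for every noise.

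Taking $T=[0,1]$, $\sigma(h)=w(h)=\sqrt h$ and $\delta_j=2^{-j}$ answers the question of Li, Pillai & Wolpert affirmatively. That special case also follows from the symmetrization argument of Jain & Marcus.

We use two inequalities from Wu (2000, Remark 1.4 and Proposition 3.1). Let $F$ be an integrable functional of $\Pi$ that changes by at most $G(z)$ when a point $z$ is added, where $G$ is deterministic and $\int G^2d\nu\le v$. Then
$$\operatorname{Var}F\le v.\tag{5}$$
If also $G\le\beta$, then
$$\mathbb P(F>\mathbb EF+y)\le\exp\Big\{-\frac y{2\beta}\log\Big(1+\frac{\beta y}v\Big)\Big\},\qquad y>0.\tag{6}$$

*Proof of Theorem 1.* We chain and truncate, as in Ossiander (1987). The main point is that between the scales $\delta_j$ and $\delta_{j+1}$, however far apart they are, only a bounded number of jumps matter at any one $t$.

Fix $\epsilon$. Write $z=(u,\omega)$, $f_t(z)=uK(t,\omega)\mathbf 1_{\{|u|<\epsilon\}}$, $R=R_\epsilon$ and $X=X^\epsilon$. After dividing $f$ and $R$ by $\sqrt{B_\epsilon}$ we may assume $B_\epsilon=1$. The constant $L=L(A,c)$ may change from line to line.

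For $n\ge0$ choose a $2^{-n}$-net $T_n$ of cardinality $N_n=N(T,d,2^{-n})$, with $T_0=\{t_0\}$. Make these nets the levels of a tree by giving each point of $T_n$ a parent in $T_{n-1}$ at distance at most $2^{1-n}$. For $t\in T$, take the ancestors of net points approaching $t$. A diagonal argument gives an infinite branch $(s_n(t))$ with $d(t,s_n(t))\le2^{1-n}$.

Define integers $0=n_1<n_2<\cdots$ by $2^{-n_j-2}<\delta_j\le2^{-n_j-1}$, and put
$$t^{(j)}=s_{n_j}(t),\qquad\sigma_n=\sigma(2^{1-n}),\qquad\eta_j=2^{-cn_j/2},\qquad m=\lceil2+2A/c\rceil.$$

*Step 1: partitioning one stage.* Fix $j$ and write $\eta=\eta_j$. In this step, sums over $n$ run over $n_j<n\le n_{j+1}$. For $h\in[2^{-n-1},2^{-n}]$ we have $\sigma(h)\ge\sigma_n/4$ and $N(T,d,h)\ge N_n$. Hypothesis 3 and the bound $\sigma(h)\le h^c$ therefore give
$$H:=\sum_n\sigma_n\sqrt{N_n}\le L\eta^{-2A/c},\qquad\sum_n\sigma_n\le L\eta^2.$$
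Set $M=\lceil H^2/\eta^4\rceil$, so that $M\le L\eta^{-2m}$. We split $T_{n_{j+1}}$ into at most $M$ classes $Q$ satisfying
$$\sum_n\sigma_n\sqrt{|Q_n|}\le L\eta^2,\tag{7}$$
where $Q_n$ is the set of level-$n$ ancestors of $Q$. A point counts as its own ancestor.

Order $T_{n_{j+1}}$ so that the descendants of every node form an interval. Each node of level $n\in(n_j,n_{j+1}]$ places the weight $\sigma_n/(H\sqrt{N_n})$ on its first descendant in $T_{n_{j+1}}$, if it has one. The total weight is at most $1$. Let $W(x)\in(0,1]$ be the weight up to and including $x$, and classify $x$ by the value of $\lceil MW(x)\rceil$.

Each class $Q$ is an interval, and without its first point it has weight at most $1/M$. Every member of $Q_n$, except the ancestor of that first point, places its weight on the rest of $Q$. Hence
$$\sum_n(|Q_n|-1)\,\sigma_n/\sqrt{N_n}\le H/M.$$
By the Cauchy–Schwarz inequality, $\sum_n\sigma_n\sqrt{|Q_n|-1}\le H/\sqrt M\le\eta^2$. This proves (7).

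*Step 2: at most $m$ jumps matter in one stage.* For $x\in Q$ with ancestor $x'\in T_{n_j}$, let $g_x=f_x-f_{x'}$. Define
$$G_Q=\max_{x\in Q}|g_x|,\qquad E_Q=\{G_Q>\eta\},\qquad F_Q=\max_{x\in Q}\Big|\int_{E_Q^c}g_x\,d\tilde\Pi\Big|.$$
Write $g_x$ as a sum of increments along edges of the tree, and bound the maximum at each level by the square root of the sum of squares. Hypothesis 1, the isometry of $\tilde\Pi$ and (7) yield
$$\|G_Q\|_{L^2(\nu)}\le L\eta^2,\qquad \mathbb EF_Q\le L\eta^2.$$
In particular $\nu(E_Q)\le L\eta^2$ and $\int_{E_Q}G_Q\,d\nu\le L\eta^3$.

Adding a point changes $F_Q$ by at most $G_Q\mathbf 1_{E_Q^c}\le\eta$. So (6), with $\beta=\eta$ and $v=L\eta^2$, gives $\mathbb P(F_Q>\mathbb EF_Q+y\eta)\le Le^{-y}$. By a union bound,
$$\mathbb E\max_QF_Q\le L\eta(1+\log M)\le L(1+n_j)\eta.$$

Next let $F_Q'=\mathbf 1_{\{\Pi(E_Q)>m\}}\int_{E_Q}G_Q\,d\Pi$. Conditioning on $\Pi(E_Q)$ shows that
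$$\mathbb EF_Q'=\mathbb P\big(\Pi(E_Q)\ge m\big)\int_{E_Q}G_Q\,d\nu\le L\eta^{2m+3}.$$
Thus $\sum_Q\mathbb EF_Q'\le L\eta^3$, and the random variable
$$Y_j=\eta_j+\max_Q\Big(F_Q+F_Q'+\int_{E_Q}G_Q\,d\nu\Big)$$
satisfies $\mathbb EY_j\le L(1+n_j)\eta_j$.

Given $t$, let $Q$ be the class of $t^{(j+1)}$. Let $P_j(t)$ consist of the points of $\Pi$ in $E_Q$ if there are at most $m$ of them, and let it be empty otherwise. Multiple points are treated as distinct. With $\Delta_j=f_{t^{(j+1)}}-f_{t^{(j)}}$ we have, simultaneously for all $t$,
$$\Big|X_{t^{(j+1)}}-X_{t^{(j)}}-\sum_{z\in P_j(t)}\Delta_j(z)\Big|\le Y_j,\tag{8}$$
$$|\Delta_j(z)|\le Y_j\quad\text{for each point $z$ of $\Pi$ outside }P_j(t).\tag{9}$$
For (9), note that either $z\notin E_Q$ and $|\Delta_j(z)|\le\eta_j$, or else $\Pi(E_Q)>m$ and $|\Delta_j(z)|\le F_Q'$.

*Step 3: counting each jump once.* Sum (8) over $J\le j<J'$. For a point $z$ that occurs in this sum, let $j(z)$ be the first stage at which it occurs. Insert the terms $\Delta_j(z)$ for all later stages $j<J'$ at which $z$ does not occur. At stage $j$ this inserts at most $m(j-1)$ terms, each bounded by (9).

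The terms belonging to $z$ now telescope to $f_{t^{(J')}}(z)-f_{t^{(j(z))}}(z)$. Since $d(t^{(J')},t^{(j)})\le2^{1-n_j}\le8\delta_j$, this difference is at most $8R(z)w(\delta_{j(z)})$ in absolute value.

At most $m$ points share a value of $j(z)$. We can therefore divide the points into $m$ groups, in each of which these values are distinct. Let $R_{(1)}\ge R_{(2)}\ge\cdots$ be the values of $R$ at the points of $\Pi$, padded with zeros if necessary. Rearranging within each group gives
$$|X_{t^{(J')}}-X_{t^{(J)}}|\le m\sum_{j\ge J}jY_j+8m\sum_{i\ge1}R_{(i)}\,w(\delta_{J+i-1}).$$
For each $t$, $X_{t^{(J')}}\to X_t$ almost surely, because the $L^2$ distances are summable. So the same bound holds for $\sup_t|X_t-X_{t^{(J)}}|$.

For every $v\ge0$ we have $\sum_{i\le n}R_{(i)}\le nv+\int(R-v)_+\,d\Pi$. Taking $v=R^*(n)$ gives
$$\mathbb E\sum_{i\le n}R_{(i)}\le\int_0^nR^*(x)\,dx=\sum_{i\le n}r_i^\epsilon.\tag{10}$$
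Now sum by parts, use $j\le n_j+1$, and undo the normalization. With $\theta_J=\sum_{n\ge J-1}(1+n)^22^{-cn/2}$, we obtain
$$\mathbb E\sup_t|X^\epsilon_t-X^\epsilon_{t^{(J)}}|\le L\Big(\theta_J\sqrt{B_\epsilon}+\sum_{i\ge1}r_i^\epsilon\,w(\delta_{J+i-1})\Big)=:V_J(\epsilon).\tag{11}$$
The case $J=1$ is (4).

*Step 4: continuity and convergence.* Given $h>0$, consider the pairs in $T_{n_J}^2$ of the form $(s^{(J)},t^{(J)})$ with $d(s,t)\le h$. Choose one representative $(s,t)$ for each. Comparing any other pair with its representative gives
$$\mathbb E\sup_{d(s,t)\le h}|X_t^\epsilon-X_s^\epsilon|\le4V_J(\epsilon)+N_{n_J}\,\sigma(h)\sqrt{B_\epsilon}.\tag{12}$$
By dominated convergence, $V_J(\epsilon)\to0$ as $J\to\infty$. Hence $X^\epsilon$ is almost surely uniformly continuous on the countable dense set, and it has a continuous version.

By (3), $r_j^\epsilon\downarrow0$ as $\epsilon\downarrow0$, so $S_\epsilon\to0$. Also $X_x^\epsilon\to0$ in $L^2$ for each $x\in T_{n_J}$. Thus (11) gives $\limsup_{\epsilon\to0}\mathbb E\sup_t|X_t^\epsilon|\le L\theta_J\sqrt{B_1}$. Letting $J\to\infty$ completes the proof. ∎

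## 3 Optimality of the Series Condition

From now on $T=[0,1]$. A mean-square modulus forces continuity by itself when $\int_0^1\sigma(h)h^{-3/2}dh<\infty$ (see Hahn & Klass, 1977). We consider moduli with
$$\sigma(h)\le h^c\ \text{ for some }c>0,\qquad\int_0^1\sigma(h)h^{-3/2}\,dh=\infty,\tag{13}$$
and define the scales by
$$\delta_1=\tfrac12,\qquad\int_{\delta_{j+1}}^{\delta_j}\sigma(h)h^{-3/2}\,dh=\frac1{\delta_j}.\tag{14}$$
Since $\sigma\le1$, we have $\delta_{j+1}^{-1/2}\ge\delta_j^{-1/2}+1/(2\delta_j)$. Consequently
$$\delta_{j+1}\le\min(\delta_j/2,\,4\delta_j^2),\qquad\delta_4\le1/128.\tag{15}$$
As $N(T,d,h)\le1/h$, the integral in hypothesis 3 is at most $1+2/\delta_j$. That hypothesis therefore holds with $A=3$.

By a *Lévy measure* we mean an infinite measure $\rho$ on $(-1,1)\setminus\{0\}$ with $\int u^2d\rho<\infty$. Let $\nu=\rho\otimes\mu$, where $\mu$ is any probability measure on $\Omega$. Call $K$ *admissible* if
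$$|K(0,\omega)|\le1,\qquad|K(t,\omega)-K(s,\omega)|\le w(|t-s|),\qquad\|K(t,\cdot)-K(s,\cdot)\|_{L^2(\mu)}\le\sigma(|t-s|).$$
We take $C\equiv1$ and $B_\epsilon=\int_{|u|<\epsilon}u^2d\rho$. Then $S_\epsilon$ depends only on $\rho$, $\sigma$ and $w$.

**Theorem 2.** *Let $\sigma$ and $w$ be moduli, with $\sigma$ satisfying (13). There is a $1$-periodic function $k$ such that $K_*(t,\omega)=k(t-\omega)$ is admissible for Lebesgue measure on $[0,1]$, and the following hold for every Lévy measure $\rho$ and every $\epsilon\in(0,1]$.*

1. *If $S_1<\infty$, then for every admissible kernel $X^\epsilon$ has a continuous version, and*
$$\Big\|\sup_t|X_t^\epsilon|\Big\|_{L^2(\mathbb P)}\le L\big(\sqrt{B_\epsilon}+S_\epsilon\big).$$
*The right side tends to $0$ with $\epsilon$. For the kernel $K_*$, the left side is at least $L^{-1}(\sqrt{B_\epsilon}+S_\epsilon)$.*
2. *If $S_1=\infty$, then for the kernel $K_*$ the process $X^\epsilon$ is almost surely unbounded on the rationals of every nondegenerate interval.*

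*The function $k$ and the constant $L$ depend only on $\sigma$ and $w$.*

The kernel is built from spikes that have height one and a small mean-square modulus. The divergence in (13) makes such spikes possible, and it plays the same role in the counterexamples of Hahn & Klass.

**Lemma 1.** *Let $0<a<b\le1$ and $\Lambda=\int_a^b\sigma(h)h^{-3/2}dh$. There is a $(1/a)$-Lipschitz function $\varphi:\mathbb R\to[0,1]$, equal to $1$ on $[-a,a]$ and to $0$ outside $[-2b,2b]$, with*
$$\|\varphi(\cdot+h)-\varphi\|_{L^2(\mathbb R)}\le12\,\sigma(h)/\Lambda\qquad(h>0).$$

*Proof.* By concavity, $\sigma(h)=\int\min(h,y)\,\lambda(dy)$ for a positive measure $\lambda$ on $(0,1]$. Put $q(y)=\int_a^b\min(h,y)h^{-3/2}dh$, so that $\int q\,d\lambda=\Lambda$. Let $\bar y$ be the point of $[a,b]$ nearest to $y$, and let $\psi(x)=\min\{1,(2-|x|)_+\}$. Define
$$\varphi(x)=\frac1\Lambda\int q(y)\,\psi(x/\bar y)\,\lambda(dy).$$
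This is an average of functions with the required pointwise properties.

The $L^2$ norm of the $h$-increment of $\psi(\cdot/\bar y)$ is at most $3\sqrt{\bar y}\min(h/\bar y,1)$. In the cases $y<a$, $a\le y\le b$ and $y>b$, we have respectively $q(y)\le2y/\sqrt a$, $q(y)\le4\sqrt y$ and $q(y)\le2\sqrt b$. In each case
$$q(y)\sqrt{\bar y}\,\min(h/\bar y,1)\le4\min(h,y).$$
Minkowski's inequality finishes the proof. ∎

*Proof of Theorem 2. Step 1: the kernel.* Put
$$\ell_i=1/\lceil1/\delta_{3i+1}\rceil,\qquad b_i=\delta_{3i+2},\qquad a_i=\delta_{3i+3},\qquad p_i=4b_i/\ell_i.$$
By (15), for $i\ge1$,
$$\sum_{j\ge1}p_j\le64\,\delta_4\le\tfrac12,\qquad\sum_{j\ge i}\ell_j\le2\ell_i\le\min(a_{i-1},\,8a_{i-1}^2).\tag{16}$$
Let $\varphi_i$ be given by Lemma 1 for the pair $(a_i,b_i)$. For this pair $\Lambda=1/b_i$, by (14). Define the $1$-periodic functions
$$k_i(x)=w(a_i)\max_{n\in\mathbb Z}\varphi_i(x-n\ell_i),\qquad\kappa=\sup_{i\ge1}k_i,\qquad k=\frac{\kappa-\int_0^1\kappa}{1+w(1)}.$$

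The $h$-increments of $k_i$ are at most $w(a_i)\min(1,h/a_i)\le w(h)$, so the same is true of $\kappa$. A squared increment of a supremum is at most the sum of the squared increments. Therefore
$$\int_0^1|\kappa(x+h)-\kappa(x)|^2dx\le144\,w(1)^2\sigma(h)^2\sum_{i\ge1}b_i^2/\ell_i\le w(1)^2\sigma(h)^2.$$
Since also $|k|\le1$, the kernel $K_*$ is admissible. The set $\{k_i>0\}\cap[0,1]$ has measure at most $p_i$. By (16), $\kappa$ is therefore not constant, and $k\ne0$.

*Step 2: placing one jump on each generation of spikes.* Fix $\epsilon$ and $I\ge1$. We show that, for the kernel $K_*$,
$$\mathbb E\sup_{t\in\mathbb Q\cap[0,2\ell_I]}|X_t^\epsilon-X_0^\epsilon|\ge\frac1L\sum_{j\ge3I+3}r_j^\epsilon\,w(\delta_j)-Lr_1^\epsilon.\tag{17}$$

Realize the points of $\Pi$ with $|u|<\epsilon$ as $(U_i,\chi_i)$. Here $|U_1|\ge|U_2|\ge\cdots$, and the $\chi_i$ are independent uniform variables, independent of $U=(U_i)$. Because $k$ has mean zero, the compensator of each truncated integral vanishes. Hence
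$$X_t^\epsilon=\sum_iU_i\,k(t-\chi_i).$$
Given $U$, the terms are independent and centered, with summable variances.

Put $\tau_{I-1}=0$. For $i\ge I$, let $\tau_i$ be the point of $\chi_i+\ell_i\mathbb Z$ in $[\tau_{i-1},\tau_{i-1}+\ell_i)$. Let $\tau=\lim\tau_i\in[0,2\ell_I]$. By (16), $0\le\tau-\tau_i\le a_i$, and so
$$k_i(\tau-\chi_i)=w(a_i)\qquad\text{for every }i\ge I.$$

Let $\kappa_i=\max_{1\le j<i}k_j$, with $\kappa_1=0$. Its Lipschitz constant is at most $w(1)/a_{i-1}$. Using (16) again,
$$\kappa(\tau-\chi_i)\ge\max\{w(a_i),\,\kappa_i(\tau_{i-1}-\chi_i)\}-8w(1)a_{i-1}.$$
The variable $\tau_{i-1}-\chi_i$ is uniform modulo $1$. The maximum on the right therefore has expectation at least
$$\int_0^1\kappa_i+w(a_i)\Big(1-\sum_{j<i}p_j\Big).$$
On the other hand, $\int_0^1\kappa\le\int_0^1\kappa_i+w(a_i)\sum_{j\ge i}p_j$. Subtracting, we get
$$(1+w(1))\,\mathbb E\,k(\tau-\chi_i)\ge\tfrac12w(a_i)-8w(1)a_{i-1}.\tag{18}$$

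Now fix $n$ and condition on $U$. Choose a set $D\subset\{I,\dots,n\}$ on which the $U_i$ have one sign and which carries at least half of $\sum_{i=I}^n|U_i|w(a_i)$. By Jensen's inequality, removing the terms outside $D$ does not increase the conditional expected supremum in (17). The remaining finite sum is continuous, so its supremum is at least its absolute value at $\tau$. Since $\mathbb Ek(-\chi_i)=0$ and $\tau$ is independent of $U$, (18) bounds the conditional expected supremum below by
$$\sum_{i\in D}|U_i|\,\mathbb Ek(\tau-\chi_i)\ge\frac1L\sum_{i=I}^n|U_i|\,w(a_i)-L|U_1|.$$

By (10), $\mathbb E|U_1|\le r_1^\epsilon$. The number of points with $R_\epsilon^*(i)\le|u|<\epsilon$ is Poisson with mean at least $i$. A Poisson variable with integer mean $i$ has median $i$, so
$$\mathbb E|U_i|\ge R_\epsilon^*(i)/2\ge r_{i+1}^\epsilon/2.$$
Finally, monotonicity gives $3r_{i+1}^\epsilon w(a_i)\ge\sum_{j=3i+3}^{3i+5}r_j^\epsilon w(\delta_j)$. Taking expectations and letting $n\to\infty$ proves (17).

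*Step 3: conclusion.* For an admissible kernel, (5) shows that the maximum of $|X_t^\epsilon|$ over any finite set has variance at most $(1+w(1))^2B_\epsilon$. Together with Theorem 1 and $\mathbb E|X_0^\epsilon|\le\sqrt{B_\epsilon}$, this gives the upper bound in part 1.

For $K_*$, use (17) with $I=1$. The five omitted terms of $S_\epsilon$ total at most $5w(1)r_1^\epsilon$, and
$$r_1^\epsilon\le\sqrt{B_\epsilon}=\|X_0^\epsilon\|_{L^2(\mathbb P)}\big/\|k\|_{L^2[0,1]}.$$
The lower bound in part 1 follows.

Suppose that $S_1=\infty$. For an integer $n\ge\rho(|u|\ge\epsilon)$ we have $r_j^\epsilon\ge r_{j+n}^1$, so $S_\epsilon=\infty$. By (17), the maxima of $|X_t^\epsilon-X_0^\epsilon|$ over finite sets increasing to $\mathbb Q\cap[0,2\ell_I]$ have means tending to infinity. By (5) their variances are at most $4B_\epsilon$. Chebyshev's inequality shows that the supremum is almost surely infinite. Since $I$ is arbitrary and $X^\epsilon$ is stationary, part 2 follows. ∎

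## 4 Application: Hölder Increments and Gaussian Approximation

We first answer the question posed in the Introduction. Here $\nu$ need not be a product measure.

**Proposition 1.** *Let $-1<\alpha\le0$ and let $w$ be a modulus. Then $\sup_{t\in[0,1]}|X_t^\epsilon|\to0$ in probability for all $\nu$ and $K$ satisfying (1) and (2) if and only if*
$$\sum_jw\big(1/\operatorname{tow}(j)\big)^2<\infty\quad\text{when }\alpha=0,\qquad\sum_jw\big(2^{-2^j}\big)^2<\infty\quad\text{when }\alpha<0.\tag{19}$$

*Proof.* Take $\sigma(h)=h^{(1+\alpha)/2}$ in (14), and write $x_j=1/\delta_j$.

If $\alpha=0$, then $x_{j+1}=x_je^{x_j}$. By induction, $\operatorname{tow}(j-1)\le x_j\le\operatorname{tow}(2j)$.

If $\alpha<0$, put $\zeta=-\alpha/2\in(0,1/2)$. Then $x_{j+1}^\zeta=x_j^\zeta+\zeta x_j$, and so $\log\log x_j\sim j\log(1/\zeta)$.

A linear change of index does not affect the convergence of a series with monotone terms. In both cases (19) is therefore equivalent to $\sum_jw(\delta_j)^2<\infty$. Sufficiency now follows from Theorem 1 and (3).

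If this series diverges, put
$$u_j=\frac{w(\delta_1)\,w(\delta_j)}{2\sum_{i\le j}w(\delta_i)^2}.$$
This sequence decreases from $1/2$. By the Abel–Dini theorem, $\sum u_j^2<\infty$ and $\sum u_jw(\delta_j)=\infty$. Let $\rho$ have a unit mass at each $u_j$. Then $r_j^1=u_j$ and $S_1=\infty$. The kernel $K_*$ satisfies (1) and (2), while by Theorem 2 every $X^\epsilon$ is almost surely unbounded. ∎

In particular, the failure at $\alpha=0$ conjectured by Li, Pillai & Wolpert occurs on $[0,1]$ within their own class of Poisson integrals, with a continuous moving-average kernel.

The discarded jumps are often replaced by a Gaussian term. For Lévy processes, Asmussen & Rosiński (2001) justify this when $\epsilon=o(\sqrt{B_\epsilon})$. The next result gives the exact additional condition for admissible kernels.

**Proposition 2.** *In the setting of Theorem 2, suppose that $S_1<\infty$ and $\epsilon=o(\sqrt{B_\epsilon})$ as $\epsilon\to0$. Then $X^\epsilon/\sqrt{B_\epsilon}$ converges in law in $C[0,1]$ for every admissible kernel if and only if $S_\epsilon=o(\sqrt{B_\epsilon})$. The limit is the centered Gaussian process with covariance $\int K(s,\omega)K(t,\omega)\,\mu(d\omega)$.*

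*Proof.* The normalized process has this covariance for every $\epsilon$, and its jumps are bounded by $(1+w(1))\epsilon/\sqrt{B_\epsilon}\to0$. By the Lévy–Khinchine formula, its finite-dimensional distributions converge to the Gaussian ones. If $S_\epsilon=o(\sqrt{B_\epsilon})$, then (12) gives
$$\limsup_{\epsilon\to0}B_\epsilon^{-1/2}\,\mathbb E\sup_{|t-s|\le h}|X_t^\epsilon-X_s^\epsilon|\le L\theta_J+N_{n_J}\sigma(h).$$
Letting $h\to0$ and then $J\to\infty$ proves tightness.

Conversely, suppose that convergence holds for $K_*$. The variables
$$Z_\epsilon^I=B_\epsilon^{-1/2}\sup_{0\le t\le2\ell_I}|X_t^\epsilon-X_0^\epsilon|$$
converge in law to the corresponding functionals $Z^I$ of the continuous limit. Their variances are at most $4$, by (5). Tightness then bounds their means, and hence their second moments, as $\epsilon\to0$. Thus $\mathbb EZ_\epsilon^I\to\mathbb EZ^I<\infty$.

The first $3I+2$ terms of $S_\epsilon$ are $O(\epsilon)$, and $r_1^\epsilon\le\epsilon$. So (17) gives
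$$\limsup_{\epsilon\to0}S_\epsilon/\sqrt{B_\epsilon}\le L\,\mathbb EZ^I.$$
By dominated convergence, the right side tends to $0$ as $I\to\infty$. ∎

**Remark 2.** Take the stable Lévy measure $\rho(du)=|u|^{-1-p}du$ with $1<p<2$, together with $\sigma(h)=\sqrt h$ and $w(h)\asymp(\log^*(1/h))^{-\gamma}$ near $0$. Then
$$w(\delta_j)\asymp j^{-\gamma},\qquad r_j^\epsilon\asymp(\epsilon^{-p}+j)^{-1/p},\qquad B_\epsilon\asymp\epsilon^{2-p}.$$
Theorem 2 and Proposition 2 give three regimes.

| Range of $\gamma$ | Order of the worst-case uniform error | Gaussian limit in $C[0,1]$ for all admissible kernels |
|---|---|---|
| $0<\gamma\le1-1/p$ | infinite | no |
| $1-1/p<\gamma\le1/2$ | $\epsilon^{1-p(1-\gamma)}$ | no |
| $\gamma>1/2$ | $\epsilon^{1-p/2}$ | yes |

In the middle range, the exponent of $\log^*$ in the modulus determines the polynomial rate of the truncation error.

**Remark 3.** The condition $\sigma(h)\le h^c$ is what bounds the number of relevant jumps in each stage. We do not know the exact test for mean-square moduli that decay more slowly than every power.
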